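# How Many State Coordinates Must Be Instrumented to Learn an Observable Sensor Allocation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many state coordinates of an unknown $r$-dimensional linear system must ever carry a sensor before an observable allocation is found. The method of Zhang, Cansever and Li measures all $r$ coordinates and then keeps at most $(1+\ln r)n^*$, where $n^*$ is the optimum. We consider stable systems that are normal up to a diagonal scaling and have one actuator on each coordinate, a class that contains both of their test models. First, we construct thermal networks on which every learner with failure probability $\delta$ instruments at least $(1-\delta)n^*(\ln(r/n^*)-1)$ coordinates in expectation, even with unlimited data and computation. Then we give adaptive algorithms that need trajectories long enough to resolve certain Hankel ranks. With $L=1+\ln(r/n^*)$, they instrument $O(n^*L)$ coordinates in expectation for bounded eigenvalue multiplicities, which is optimal, and $O(n^*L^2)$ for arbitrary multiplicities. If either the normality or the actuator assumption is dropped, $\Omega(r)$ coordinates are needed even when $n^*=1$.

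## I. Introduction

In buildings, power networks and neural tissue, much of the cost of a sensor is the cost of installing it. A location that is instrumented only while a model is being learned incurs this cost too. It is therefore natural to count all coordinates that ever carry a sensor, during learning or afterwards. We call this set the *footprint* of the learner.

Zhang, Cansever and Li [1] showed how to learn an observable allocation of at most $(1+\ln r)n^*$ sensors for an unknown stable and controllable system. Their design rule is that each coordinate be measured in some trajectory. The final allocation is small, but the footprint is the whole state, and a learner with one sensor runs $r$ trajectories. This leaves two questions. Is full coverage necessary? Where it is not, how close to $n^*$ can the footprint be?

We study these questions for systems $x_{t+1}=Ax_t+Bu_t+w_t$ in which $A$ is stable and normal up to a diagonal scaling, and $B$ is diagonal and invertible. The matrices, the scaling and the interconnection graph are all unknown. Write $L=1+\ln(r/n^*)$.

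*In part one*, we prove lower bounds. On an explicit family of thermal networks, every learner with failure probability $\delta$ has expected footprint at least
$$(1-\delta)\,n^*\big(\ln(r/n^*)-1\big).$$
The learner may use feedback, adapt its sensors between trajectories, and know the exact response of every coordinate it measures. We also show that the footprint must be $\Omega(r)$ if $A$ may be slightly non-normal, or if $B$ may be an unknown permutation. So in the generality of [1], full coverage is optimal up to a constant factor.

*In part two*, we show that within the class the footprint is at most polylogarithmically larger than $n^*$. Given exact responses, two adaptive algorithms find observable allocations with expected footprints at most
$$2e\,\mu\,n^*L\qquad\text{and}\qquad 110\,n^*L^2,$$
where $\mu\le n^*$ is the largest eigenvalue multiplicity within a connected subsystem. Hence the optimal worst-case footprint is $\Theta(n^*L)$ for bounded $\mu$, and it is determined within a factor $O(L)$ for all $\mu$. For bounded $n^*$, one sensor needs $\Theta(\log r)$ trajectories instead of $r$. With noisy data, the algorithms behave identically with high probability once the trajectory length exceeds a system-dependent threshold.

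Finally, we extend the second algorithm to symmetric systems with inaccessible coordinates, where only the accessible ones carry actuators, of unit gain.

*Notations:* We write $[a]=\{1,\dots,a\}$ and $S+i=S\cup\{i\}$. The coordinate vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. The harmonic numbers are $h_q=\sum_{k=1}^q1/k$, with $h_0=0$. For weights $\omega$, we put $\omega(Z)=\sum_{j\in Z}\omega_j$.

### A. Related Work

**Sensor allocation algorithms.** For a known model, greedy selection achieves a logarithmic approximation [2], [3], and doing better than $c\log r$ is NP-hard for some $c>0$ [2]. That obstruction is computational, whereas ours is a lack of information. The closest work is [1], from which we take the measurement model and the thresholding of Hankel singular values. We know of no earlier sublinear bound on the footprint for this class, and of no earlier lower bound beyond $n^*$.

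**System identification algorithms.** Gong [4] shows that full coverage is necessary for identifying a general transition matrix together with unknown initial states. Undirected networks can be identified from few nodes when their graph is known [5]. Symmetry also permits identification from short trajectories [6]. These works do not search adaptively for an observable set.

**Online covering.** With distinct eigenvalues, observability is a set cover problem whose elements are eigenvectors. Multiplicative weights were applied to online set cover in [7], and the submodular version is treated in [8]. Our Algorithm 1 adapts the LearnOrCover method and potential of Gupta, Kehne and Levin [9], which require elements to arrive in random order. In covert set cover [10], elements can be queried directly. We cannot draw or query unknown eigenvectors, and we replace this ability by a determinant argument. Repeated eigenvalues turn the problem into covering by unknown subspaces, for which we develop Algorithm 2.

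**Threshold graphs.** Our lower bound uses antiregular graphs, whose Laplacian eigenvectors and controlling vertices are known [11], [12]. Nested families of sets are a standard source of logarithmic lower bounds in online covering. Our contribution is to show that the entire input-output behavior of these networks hides such a family.

## II. Preliminaries & Problem Setup

### A. System & Measurement Model

As in [1], each trajectory starts from $x_0=0$ and obeys
$$x_{t+1}=Ax_t+Bu_t+w_t\in\mathbb R^r. \tag{1}$$
A sensor on coordinate $i$ reads $[x_t+\eta_t]_i$. The noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $\eta_t\sim\mathcal N(0,\sigma_\eta^2I)$ are independent of each other and across time.

**Assumption 1.** The spectral radius of $A$ is less than one.

**Assumption 2.** For some positive diagonal matrix $D$, the matrix $N=DAD^{-1}$ is normal.

**Assumption 3.** The matrix $B\in\mathbb R^{r\times r}$ is diagonal and invertible.

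Assumption 2 covers symmetric dynamics, and also thermal networks with unequal heat capacities. Assumption 3 says that input $j$ acts on coordinate $j$, with an unknown nonzero gain.

Join $i$ and $j$ whenever $A_{ij}\ne0$ or $A_{ji}\ne0$. Then $A$ is block diagonal with respect to the connected components. Let $\mu$ be the largest multiplicity of an eigenvalue of one block. The block-cyclic model and the thermal model of [1] satisfy all three assumptions, with $\mu=1$ and $\mu=2$ respectively.

### B. The Footprint Problem

For $S\subseteq[r]$, let $f(S)$ be the rank of the observability matrix with rows $e_i^\top A^t$, where $i\in S$ and $0\le t<r$. The set $S$ is *observable* if $f(S)=r$. By the Hautus test, this holds exactly when no complex eigenvector of $A$ vanishes on $S$. Let $S^*$ be a smallest observable set, $n^*=|S^*|$, and $L=1+\ln(r/n^*)$.

A *learner* runs trajectories $k=1,\dots,K$, measuring a set $S_k$ in trajectory $k$, and then outputs a set $\widehat S$. It may randomize. Its sets, inputs, trajectory lengths and stopping time may depend on all earlier readings. It *succeeds* if $\widehat S$ is observable. Its footprint is
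$$F=\widehat S\cup S_1\cup\dots\cup S_K .$$

### C. Overview of Our Results

*In part one (Section III)*, we build networks in which a new sensor eliminates only a uniformly random fraction of the remaining candidate locations. *In part two (Section IV)*, we use normality to evaluate unmeasured locations from measured ones, and we choose new locations accordingly. Section V contains the proofs.

## III. Part One: Lower Bounds on the Footprint

### A. Rationale of the construction

When $B=I$ and the eigenvalues are distinct, a sensor reveals in full every eigenvector that it sees. Every observable set must meet the supports of these eigenvectors, so one sensor can be very informative. To limit this information, we make the supports nested and make each eigenvector constant on all smaller supports. A sensor then reveals which locations are better than its own, but nothing about their order.

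### B. Construction

For $p\ge2$, define a graph on the *positions* $[p]$ by joining $a<b$ exactly when $p-b$ is even. This is the connected antiregular graph. Let $\mathcal L_p$ be its Laplacian. The next lemma is known [11], [12], and we prove it in Appendix A for completeness.

**Lemma 1 (Nested Eigenvectors).** *The matrix $\mathcal L_p$ has $p$ distinct eigenvalues in $[0,p]$, with orthogonal eigenvectors $\mathbf 1$ and*
$$v_k=e_1+\dots+e_{k-1}-(k-1)e_k,\qquad 2\le k\le p .$$

Fix $1\le n\le r/2$ and let $q=\lfloor r/n\rfloor$. Split $[r]$ into $n$ blocks of size $q$ or $q+1$. In each block, assign positions to coordinates by an independent uniformly random bijection, and place the above graph on the block. Let $\mathcal L$ be the Laplacian of the union, and set
$$A=\tfrac12I-\tfrac1{4r}\mathcal L,\qquad B=I. \tag{2}$$
This is a thermal network in which all connected pairs of zones have the same resistance. The matrix $A$ is symmetric, with spectrum in $[1/4,1/2]$.

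### C. Theoretical Guarantee

Probabilities and expectations in this subsection include the random choice of the system.

**Theorem 1 (Logarithmic Lower Bound).** *Every system (2) satisfies Assumptions 1–3, with $\mu=1$ and $n^*=n$. Any learner that succeeds with probability at least $1-\delta$ has*
$$\mathbb E|F|\ \ge\ (1-\delta)\,n\,(h_q-1). \tag{3}$$
*If it also uses at most $\bar n$ sensors per trajectory and outputs at most $\hat n$ sensors, then*
$$\mathbb E[K]\,\log_2\!\Big(1+\frac{\bar n}{n}\Big)+\log_2\!\Big(1+\frac{\hat n}{n}\Big)\ \ge\ (1-\delta)(h_q-1). \tag{4}$$
*Both bounds hold even if measuring coordinate $i$ reveals $e_i^\top A^t$ exactly for all $t$.*

Since $h_q\ge\ln(q+1)\ge\ln(r/n)$ and $h_q\ge3/2$, we have $h_q-1\ge\max\{\ln(r/n)-1,\ L/5\}$.

The next theorem shows that neither structural assumption can be removed from part two.

**Theorem 2 (Linear Lower Bounds).** *Let $r\ge2$ and $\varepsilon>0$. There is a distribution over stable, controllable systems with distinct eigenvalues and $n^*=1$ of each of the following kinds:*

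*(a) $B=I$, and $A$ is within $\varepsilon$ of a diagonal matrix in operator norm;*

*(b) $A$ is symmetric, and $B$ is a permutation matrix.*

*Under either distribution, every learner satisfies $\mathbb P(\text{success and }|F|\le k)\le2k/r$ for all $k\ge0$. In particular, success probability $1-\delta$ requires $\mathbb E|F|\ge(1-\delta)^2r/4$.*

## IV. Part Two: Sensor Allocation with Adaptive Probing

Assumptions 2 and 3 hold throughout this section. We first suppose that measuring coordinate $i$ gives its Markov parameters $e_i^\top A^tB$, $0\le t\le2r-2$, exactly. Theorem 4 removes this idealization.

### A. Rationale of the algorithms

Define the observed and unobserved subspaces
$$\mathcal K_S=\operatorname{span}\{(N^\top)^te_i: i\in S,\ 0\le t<r\},\qquad \mathcal U_S=\mathcal K_S^\perp .$$
Then $\dim\mathcal K_S=f(S)$, and $\mathcal U_S$ is the largest $N$-invariant subspace whose vectors vanish on $S$. For a subspace $Y$ and a set $J\subseteq[r]$, let
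$$\rho_J(Y)=\dim Y-\dim(Y\cap\mathcal U_J).$$
This counts the dimensions of $Y$ that sensors on $J$ would see. It equals the dimension of the orthogonal projection of $Y$ onto $\mathcal K_J$, so it is monotone and subadditive in $Y$. Write $\rho_j=\rho_{\{j\}}$. The *gain* of coordinate $j$ is
$$g_j(S)=f(S+j)-f(S)=\rho_j(\mathcal U_S),$$
and it can only decrease as $S$ grows. Since $\bigcap_{j\in S^*}\mathcal U_{\{j\}}=\{0\}$,
$$\sum_{j\in S^*}\rho_j(Y)\ge\dim Y\qquad\text{for every subspace }Y. \tag{5}$$

The gain of an unmeasured coordinate is not available to the learner. Normality, however, tells the learner how much of the *already observed* subspace that coordinate would see. Let $H(S,J)$ be the Hankel matrix with entry $[A^{t+s}B]_{ij}$ in row $(i,t)$ and column $(j,s)$, where $i\in S$, $j\in J$ and $0\le t,s<r$. It requires sensors on $S$ only.

**Lemma 2 (Rank Tests).**

*(i) $\operatorname{rank}H(S,J)=\rho_J(\mathcal K_S)$. In particular, $\operatorname{rank}H(S,S)=f(S)$.*

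*(ii) Let $H_0(S)$ consist of the columns $(j,0)$, $j\in[r]$, of $H(S,[r])$. Then $\ker H_0(S)=(DB)^{-1}\mathcal U_S$.*

*(iii) For $a\in[p]$, let $S_a\subseteq S_a^+$ and $V_a=\mathcal K_{S_a^+}\cap\mathcal U_{S_a}$. Then the matrix*
$$\begin{bmatrix}H(S_1^+,S_1)&&&H(S_1^+,J)\\&\ddots&&\vdots\\&&H(S_p^+,S_p)&H(S_p^+,J)\end{bmatrix} \tag{6}$$
*has rank $\sum_af(S_a)+\rho_J(V_1+\dots+V_p)$.*

Call $I\subseteq[r]$ *free* if restriction to $I$ is a bijection from $\mathcal U_S$ onto $\mathbb R^I$. By (ii), the free sets are the complements of the column bases of $H_0(S)$. Also, $g_j(S)>0$ exactly when column $j$ of $H_0(S)$ lies in the span of the others. Every member of a free set has positive gain.

### B. Algorithms

Both algorithms maintain the set $S$ of measured coordinates. The operation $\mathrm{Probe}(i)$ measures coordinate $i$ if it is new, forms $V=\mathcal K_{S+i}\cap\mathcal U_S$, replaces $S$ by $S+i$, and returns $V$. The dimension of $V$ is the gain of $i$ before the probe. Subspaces returned by different probes are orthogonal. They are stored through their index sets and accessed only through Lemma 2.

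Algorithm 1 keeps a weight on each coordinate. In each round it exposes unobserved eigenvectors and raises the weights on the lightest of their supports. It also tries one coordinate drawn according to the weights.

> **Algorithm 1: Allocation for Small Multiplicities**
>
> 1. **Init:** $S\gets\emptyset$, and $\omega_j\gets1$ for all $j\in[r]$.
> 2. **While** $f(S)<r$, repeat lines 3–5:
> 3. Find a free set $I$. Draw $i$ uniformly from $I$. Independently, draw $j\in[r]$ with probability proportional to $\omega_j$.
> 4. Set $V\gets\mathrm{Probe}(i)$, and then run $\mathrm{Probe}(j)$.
> 5. Among the sets $Z$ with $V\cap\mathcal U_{[r]\setminus Z}\ne\{0\}$, choose one minimizing $\omega(Z)$. Multiply the weights in $Z$ by $e$.
> 6. **Output:** $S$.

Line 5 can be carried out with $O(r^2)$ rank tests (Appendix A).

When an eigenvalue has large multiplicity, a probe removes only one dimension of its eigenspace, and the remaining support may not shrink. Algorithm 2 therefore counts, for each coordinate, how many of the discovered dimensions it would see. By (5), the optimal sensors together account for all of them. A coordinate with gain below $G$ can add fewer than $G$ to its count in the entire future. Thus a count that keeps growing signals a large gain. The algorithm uses probes of gain about $2^\ell$ to locate coordinates of gain at least $2^{\ell+1}$.

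> **Algorithm 2: Allocation for Arbitrary Multiplicities**
>
> 1. **Init:** $S\gets\emptyset$. For each level $\ell\ge0$, set $Y_\ell\gets\{0\}$ and $\omega^\ell_j\gets1$ for all $j$.
> 2. **While** $f(S)<r$: choose any $i$ with $g_i(S)>0$, and call $\mathrm{Climb}(\mathrm{Probe}(i))$.
> 3. **Output:** $S$.
>
> **Subroutine** $\mathrm{Climb}(V)$, with local variables $\ell,G,z,\nu,c$:
>
> 4. Set $\ell\gets\lfloor\log_2\dim V\rfloor$, $G\gets2^{\ell+1}$, and $z_j\gets\big(\rho_j(Y_\ell+V)-\rho_j(Y_\ell)\big)/G$ for all $j$.
> 5. Set $Y_\ell\gets Y_\ell+V$. If $z=0$, return.
> 6. Let $\nu$ be the distribution with $\nu_j\propto\omega_j^\ell z_j$. Then set $\omega^\ell_j\gets\omega^\ell_j(1+z_j/10)$ for all $j$, and $c\gets1$.
> 7. **While** $c>0$: draw $j\sim\nu$ and set $V'\gets\mathrm{Probe}(j)$.
>    - If $\dim V'\ge G$ (a *hit*), set $c\gets c+1$ and call $\mathrm{Climb}(V')$.
>    - Otherwise (a *miss*), set $c\gets c-1$.

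Neither algorithm needs to know $n^*$ or $\mu$.

### C. Theoretical Guarantee

**Theorem 3 (Footprint Bounds).** *Under Assumptions 2 and 3, with exact Markov parameters, both algorithms stop after at most $3r$ probes. Each outputs an observable set $S$, which is its whole footprint. Moreover,*
$$\mathbb E|S|\le2e\,\mu\,n^*L\qquad\text{for Algorithm 1,} \tag{7}$$
$$\mathbb E|S|\le66\,n^*\ln\frac{3r}{n^*}\,\log_2\frac{2r}{n^*}+3n^*\le110\,n^*L^2\qquad\text{for Algorithm 2.} \tag{8}$$

For bounded $\mu$, the bounds (3) and (7) match up to a constant factor. For $n^*>r/2$, where Theorem 1 does not apply, the trivial bound $|F|\ge n^*$ on success already matches.

At termination $\mathcal K_S=\mathbb R^r$, so Lemma 2(i) gives $f(J)=\operatorname{rank}H(S,J)$ for every $J$. The greedy stage of [1], or an exhaustive search for $S^*$, can then be run without further measurements.

**Remark 1 (One Sufficient Sensor).** For $n^*=1$, even the leading constant in (3) is sharp. In this case the spectrum is simple, so each complexified $\mathcal K_J$ is spanned by part of one orthogonal eigenbasis. Hence $\mathcal K_{\{j\}}\supsetneq\mathcal K_S$ exactly when $\rho_j(\mathcal K_S)=f(S)$ and $g_j(S)>0$, and both conditions are testable. Repeatedly probe a uniformly random such candidate $j$. The optimal coordinate remains a candidate until $S$ is observable. Only candidates $j'$ with $f(\{j'\})>f(\{j\})$ survive a step. Since $1+\frac1M\sum_{k<M}h_k=h_M$, induction on the number $M$ of candidates bounds the expected footprint by $h_r$. The lower bound (3) with $\delta=0$ is $h_r-1$.

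We now return to noisy data. To measure coordinate $i$, run one trajectory of length $T+2r$ with a single sensor on $i$ and independent inputs $u_t\sim\mathcal N(0,\sigma_u^2I)$. From the readings $y_t$, estimate $[A^\tau B]_{ij}$ by
$$\frac1{\sigma_u^2T}\sum_{t=0}^{T-1}y_{t+\tau+1}[u_t]_j,\qquad0\le\tau\le2r-2. \tag{9}$$
Following [1], estimate each rank by the number of singular values above $T^{-1/4}$. Stop and output $S$ if a step cannot be executed or if $3r$ probes have been made.

The *test matrices* are the submatrices of $H([r],[r])$ and the matrices (6) with $p\le r$. Let $\sigma>0$ be the smallest nonzero singular value in this finite family. Let $\kappa$ be the supremum of $\mathbb E[y_t^2]/\sigma_u^2$ over all times and sensor locations. It is finite by Assumption 1.

**Theorem 4 (Noisy Data).** *Under Assumptions 1–3, let $\delta\in(0,1)$ and*
$$T\ge16\max\{\sigma^{-4},\ \kappa^2r^{10}\delta^{-2}\}. \tag{10}$$
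*With probability at least $1-\delta$, all rank estimates are correct, and each algorithm makes the same choices as with exact parameters. Thus it succeeds with probability at least $1-\delta$, and its expected footprint exceeds the bound in Theorem 3 by at most $\delta r$.*

Taking $\delta\le1/r$ makes the extra term at most one. We have not optimized (10). Like the singular-value constants in [1], $\sigma$ can be exponentially small in $r$, and it is taken over a larger family than theirs. Our improvement concerns the footprint and the number of single-sensor trajectories, and we claim none for trajectory length.

## V. Proofs for Theorems 1–4

The auxiliary lemmas are proved in Appendix A.

### A. Proof of Theorem 1

*Step 1: Observable sets.* In each block, $v_2$ is supported on positions 1 and 2, and every eigenvector is nonzero at both. Hence a set is observable exactly when it contains position 1 or 2 of every block. This gives $n^*=n$, and Lemma 1 gives $\mu=1$.

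*Step 2: A stronger oracle.* Consider a block of size $p$, and let $\pi(a)$ be the coordinate at position $a$. The row $e_{\pi(a)}^\top A^t$ is a combination of the block's constant vector and its eigenvectors $v_k$ with $k\ge a$. The coefficients do not depend on $\pi$.

In the original coordinates, $v_k$ equals $-(k-1)$ at $\pi(k)$, zero at $\pi(k+1),\dots,\pi(p)$, and one on the rest of the block. So all rows $e_{\pi(a)}^\top A^t$ are determined by $\pi(a),\dots,\pi(p)$.

Whenever the learner selects a set of sensors, let an oracle reveal $\pi(a),\dots,\pi(p)$ in each block that the set meets, where $a$ is the smallest selected position there. The reading on coordinate $i$ at time $t$ is
$$\sum_{s<t}e_i^\top A^{t-1-s}(u_s+w_s)+[\eta_t]_i .$$
A learner with the oracle can draw the noises itself and simulate all readings with the correct joint law, including under feedback. It therefore suffices to consider learners that use only the oracle. We treat the output $\widehat S$ as one last query.

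*Step 3: Progress per query.* At any time, the unrevealed positions in block $b$ are $1,\dots,M_b$ for some $M_b\ge0$. Every past answer is determined by the revealed assignments. Given the history, the unrevealed coordinates are therefore uniformly arranged on these positions.

**Lemma 3.** *Let $Q$ be a uniformly random $c$-element subset of $[M]$, with $c\ge1$, and let $M'=\min Q-1$. Then $h_M-\mathbb Eh_{M'}=h_c$.*

Let $\Phi=\sum_bh_{M_b}$, and let query $k$ contain $c_{k,b}$ unrevealed coordinates of block $b$. By Lemma 3, this query lowers $\Phi$ by $\sum_bh_{c_{k,b}}$ in conditional expectation.

Initially $\Phi\ge nh_q$, and $\Phi$ never increases. On success, Step 1 shows that every $M_b$ ends at most 1, so $\Phi$ ends at most $n$. Summing the nonnegative decrements gives
$$\mathbb E\sum_k\sum_bh_{c_{k,b}}\ \ge\ (1-\delta)\,n\,(h_q-1). \tag{11}$$

*Step 4: The two bounds.* A coordinate contributes to at most one $c_{k,b}$, because it is revealed afterwards. Thus $\sum_{k,b}c_{k,b}\le|F|$, and $h_c\le c$ yields (3).

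Next, $1/c\le\log_2(1+1/c)$ for $c\ge1$, so $h_c\le\log_2(1+c)$. By concavity, a query of size $s$ contributes at most $n\log_2(1+s/n)$ to (11). This yields (4). ∎

**Remark 2.** Adaptivity is necessary for a polylogarithmic footprint. A schedule fixed in advance can be submitted as a single query. If $n=1$ and the schedule covers $k\ge1$ coordinates, then (11) gives $h_k+h_{\hat n}\ge(1-\delta)(h_r-1)$. Hence $k\hat n\ge e^{-3}r^{1-\delta}$.

### B. Proof of Theorem 2

*(a)* Let $\Lambda$ be diagonal with entries $\lambda_i=i/(2r)$, and let $\varepsilon'=\varepsilon/\sqrt r$. Draw $j$ uniformly from $[r]$, and set
$$A=\Lambda+\varepsilon'e_j(\mathbf 1-e_j)^\top,\qquad B=I .$$
The eigenvalues are the $\lambda_i$. The eigenvectors are $e_j$ and $e_i+\frac{\varepsilon'}{\lambda_i-\lambda_j}e_j$ for $i\ne j$. So a set is observable exactly when it contains $j$.

Every coordinate other than $j$ evolves as it does under $\Lambda$. Run the learner on $A$ and on $\Lambda$ with the same noises and internal randomness. The runs agree until $j$ enters the footprint. Success with $|F|\le k$ therefore requires $j$ to be among the first $k$ coordinates entering the footprint under $\Lambda$, with ties ordered by index. These coordinates are independent of $j$, so the probability is at most $k/r$.

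*(b)* Let $A_0=\frac12I-\frac1{4r}\mathcal L_r$. Draw a uniformly random permutation matrix $\Pi$, and set $A=\Pi A_0\Pi^\top$ and $B=\Pi$. The state $\Pi^\top x_t$ follows the fixed system $(A_0,I)$, with noises whose law does not depend on $\Pi$. All readings can thus be simulated from the positions of the measured coordinates.

Reveal the position of each coordinate as it enters the footprint. Each new position is uniform among those not yet revealed. Success requires position 1 or 2, and the probability of meeting one of them among the first $k$ is at most $2k/r$.

In both cases $B$ is invertible, so the system is controllable. Finally,
$$\mathbb E|F|=\sum_{k\ge0}\mathbb P(|F|>k)\ge\sum_{k\ge0}\max\{0,\,1-\delta-2k/r\}\ge(1-\delta)^2r/4 .\qquad∎$$

### C. Proof of Theorem 3 for Algorithm 1

Each round increases $f(S)$, because $i$ belongs to a free set. So there are at most $r$ rounds, of two probes each, and the output is observable. Write $n=n^*$.

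*Step 1: Matching free coordinates to eigenspaces.* Fix the state at the start of a round. Put $d=r-f(S)$ and $W=\omega([r])$. In Steps 1 and 2 we complexify all subspaces, which preserves dimensions and intersections.

Decompose $\mathbb C^r$ into the eigenspaces $E_\lambda$ of the diagonal blocks of $N$, where $\lambda$ indexes a block together with one of its eigenvalues. These spaces are orthogonal and have dimension at most $\mu$. The space $\mathcal U_S$ is preserved by the projections onto the blocks and by polynomials in $N$. Therefore
$$\mathcal U_S=\bigoplus_\lambda U_\lambda,\qquad U_\lambda=\{v\in E_\lambda:v\text{ vanishes on }S\}.$$
Let $Z_\lambda$ be the union of the supports of the vectors in $U_\lambda$. A sensor on $j$ lowers $\dim U_\lambda$ by one if $j\in Z_\lambda$ and leaves it unchanged otherwise. Thus
$$g_j(S)=|\{\lambda:j\in Z_\lambda\}|. \tag{12}$$

Choose a basis of each $U_\lambda$, and restrict these $d$ vectors to $I$. Since $I$ is free, the resulting $d\times d$ matrix is invertible. A nonzero term of its determinant assigns to each $i\in I$ an index $\lambda(i)$ with $i\in Z_{\lambda(i)}$. Each $\lambda$ is assigned exactly $\dim U_\lambda\le\mu$ times. This assignment is used only in the analysis.

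*Step 2: The chosen set is light.* Let $\lambda=\lambda(i)$, and let $v$ be the orthogonal projection of $e_i$ onto $U_\lambda$. It is nonzero because $i\in Z_\lambda$. It is orthogonal to the other spaces $U_{\lambda'}$, and to every vector of $U_\lambda$ that vanishes at $i$. Hence $v\perp\mathcal U_{S+i}$, and so $v\in V$.

Moreover, $v$ is an eigenvector supported in $Z_\lambda$, so $v\in\mathcal U_{[r]\setminus Z_\lambda}$. Thus $Z_\lambda$ is admissible in line 5, and $\omega(Z)\le\omega(Z_{\lambda(i)})$. Let $d'$ and $W'$ be the values after the round. Averaging over $i$ and using (12) gives
$$\mathbb E\frac{\omega(Z)}W\le\frac\mu d\sum_\lambda\frac{\omega(Z_\lambda)}W=\frac\mu d\,\mathbb E\,g_j(S)\le\mu\,\mathbb E\frac{d-d'}d .$$
Since $W'=W+(e-1)\omega(Z)$, we obtain
$$\mathbb E[\ln W'-\ln W]\le(e-1)\mu\,\mathbb E\frac{d-d'}d . \tag{13}$$

*Step 3: Counting rounds.* Let $\tau\le r$ be the number of rounds that start with $d>n$, and let $W_\tau$ be the total weight after them. In the last of these rounds, $(d-d')/d\le1$. In the others, $(d-d')/d\le\ln(d/d')$, and these terms sum to at most $\ln(r/n)$. Summing (13) therefore gives
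$$\mathbb E\ln W_\tau\le\ln r+(e-1)\mu L .$$

Every set $Z$ chosen in line 5 meets $S^*$, since otherwise $\mathcal U_{[r]\setminus Z}=\{0\}$. Hence $\prod_{j\in S^*}\omega_j\ge e^\tau$ after $\tau$ rounds. The arithmetic-geometric mean inequality gives $W_\tau\ge ne^{\tau/n}$, so
$$\mathbb E\tau\le n(L-1)+(e-1)\mu nL .$$
At most $n$ further rounds follow. The expected number of rounds is thus at most $e\mu nL$, which proves (7). ∎

### D. Proof of Theorem 3 for Algorithm 2

*Step 1: Reduction to counting calls.* Calls to $\mathrm{Climb}$ receive nonzero orthogonal subspaces, so there are at most $r$ calls. Each hit starts a call, so all loops terminate and the output is observable.

A call that reaches line 7 has exactly one more miss than it has hits. The total number of misses is therefore at most twice the number of calls. Every probe either starts a call or is a miss. Hence
$$\text{number of probes}\ \le\ 3\sum_\ell k_\ell, \tag{14}$$
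where $k_\ell$ is the number of calls at level $\ell$.

*Step 2: A potential for one level.* Fix $\ell$, put $G=2^{\ell+1}$, and drop the level index from $Y_\ell$ and $\omega^\ell$. Calls nested in a level-$\ell$ call have higher levels. So level-$\ell$ calls do not overlap, and the probe that starts one occurs after the previous one has returned. Define
$$a_j=\frac{\rho_j(Y+\mathcal U_S)-\rho_j(Y)}G,\qquad\phi_j=1+\min\{2,a_j\},\qquad\Psi=\sum_j\omega_j\phi_j .$$
We evaluate these quantities initially and whenever a level-$\ell$ call returns. Initially $\Psi\le3r$.

Consider a level-$\ell$ call with argument $V$. Unprimed quantities refer to the preceding evaluation, and primed ones to the return of this call. Then $Y'=Y+V$, and both $V$ and $\mathcal U_{S'}$ lie in $\mathcal U_S$. Therefore
$$a'_j+z_j=\frac{\rho_j(Y+V+\mathcal U_{S'})-\rho_j(Y)}G\le a_j . \tag{15}$$
Since $0\le z_j\le\dim V/G<1$, it follows that $\phi_j'\le\phi_j\le3$.

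Call $j$ *spent* if its gain is below $G$. If $j$ is spent at the return, subadditivity gives $a'_j\le g_j(S')/G<1$. Then $a_j'+z_j\le2$, and (15) gives $\phi'_j\le\phi_j-z_j$. In all cases,
$$\omega_j'\phi_j'=\omega_j\phi'_j+\tfrac1{10}\omega_jz_j\phi_j'\le\omega_j\phi_j+\omega_jz_j\big(0.3-\mathbf 1\{j\text{ is spent at the return}\}\big).$$
If $z=0$, this gives $\Psi'\le\Psi$. Otherwise, let $\beta$ be the $\nu$-probability of the coordinates that are spent at the return. Summing over $j$ gives
$$\Psi'-\Psi\le(0.3-\beta)\sum_j\omega_jz_j . \tag{16}$$

**Lemma 4.** *Given the history up to the start of a call that reaches line 7, $\mathbb E\beta\ge1-\ln2>0.3$.*

The sum in (16) is determined at the start of the call. By Lemma 4, each call changes $\Psi$ by a nonpositive amount in conditional expectation. There are at most $r$ calls, and $\phi_j\ge1$. So the final weights satisfy
$$\mathbb E\sum_j\omega_j\le3r. \tag{17}$$

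*Step 3: The optimal sensors gain weight.* Over all level-$\ell$ calls, the values $z_j$ sum to $\rho_j(Y)/G$, where $Y$ is the final subspace. The arguments of these calls are orthogonal, and each has dimension at least $G/2$. Thus $\dim Y\ge k_\ell G/2$. Using (5) and the inequality $\ln(1+z/10)\ge z/11$ on $[0,1]$, we get
$$\sum_{j\in S^*}\ln\omega_j\ge\frac1{11G}\sum_{j\in S^*}\rho_j(Y)\ge\frac{k_\ell}{22}.$$
By concavity, the left side is at most $n^*\ln(\sum_j\omega_j/n^*)$. Jensen's inequality and (17) now give
$$\mathbb Ek_\ell\le22\,n^*\ln(3r/n^*).$$

*Step 4: Summing over levels.* At most $\log_2(2r/n^*)$ levels satisfy $2^\ell\le r/n^*$. Calls at the other levels receive subspaces of dimension greater than $r/n^*$, so there are fewer than $n^*$ of them in total. Together with (14), this proves the first inequality in (8). The second follows from $\ln(3r/n^*)\le1.1L$, $\log_2(2r/n^*)\le1.45L$ and $L\ge1$. ∎

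### E. Proof of Theorem 4

*Step 1: Entrywise error.* Fix $i$ and $j$. Put $\gamma_k=[A^kB]_{ij}$ for $k\ge0$, and $\gamma_k=0$ for $k<0$. Then $\mathbb E\big[y_a[u_b]_j\big]=\sigma_u^2\gamma_{a-b-1}$, so (9) is unbiased. The contribution of input $j$ to the variance of $y_t$ shows that $\sum_k\gamma_k^2\le\kappa$.

By the Gaussian fourth-moment formula, the summands of (9) with indices $t$ and $s$ have covariance
$$\mathbf 1\{s=t\}\,\sigma_u^2\,\mathbb E[y_{t+\tau+1}^2]+\sigma_u^4\,\gamma_{\tau+t-s}\,\gamma_{\tau+s-t}.$$
By Cauchy–Schwarz, the sum over $s$ is at most $2\kappa\sigma_u^4$. Hence (9) has variance at most $2\kappa/T$.

*Step 2: All tests at once.* Imagine that one trajectory per coordinate is generated in advance and is disclosed when that coordinate is probed. This does not change the law of the run. Let $\Delta$ be the resulting error in the $r^2\times r^2$ matrix $H([r],[r])$. By Step 1, $\mathbb E\|\Delta\|_F^2\le2\kappa r^4/T$.

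Each entry of $\Delta$ occurs at most $2r$ times in the error of a test matrix. So all these errors have norm at most $\sqrt{2r}\,\|\Delta\|_F$. By Markov's inequality and (10),
$$\mathbb P\big(\sqrt{2r}\,\|\Delta\|_F\ge T^{-1/4}\big)\le4\kappa r^5/\sqrt T\le\delta .$$
Outside this event, every singular value of every test matrix moves by less than $T^{-1/4}$. Since $\sigma\ge2T^{-1/4}$, all rank estimates are then correct, and the run agrees with the exact run that uses the same internal randomness. On the exceptional event, the footprint is at most $r$. ∎

## VI. Extension to Symmetric Systems with Inaccessible Coordinates

Suppose that sensors and actuators can be placed only on a set $\mathcal J\subseteq[r]$. A free set need not lie in $\mathcal J$, so Algorithm 1 no longer applies. Algorithm 2 does not use free sets.

**Assumption 4.** The matrix $A$ is symmetric, the columns of $B$ are the vectors $e_j$ with $j\in\mathcal J$, and $\mathcal J$ is observable.

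Let $\tilde n^*$ be the smallest size of an observable subset of $\mathcal J$.

**Theorem 5.** *Under Assumption 4, with exact Markov parameters, Algorithm 2 can be run with all coordinate indices restricted to $\mathcal J$. It outputs an observable set $S\subseteq\mathcal J$, which is its whole footprint, and*
$$\mathbb E|S|\le66\,\tilde n^*\ln\frac{3|\mathcal J|}{\tilde n^*}\,\log_2\frac{2r}{\tilde n^*}+3\tilde n^* .$$

The corresponding method of [1] measures all of $\mathcal J$, although it does not require symmetry. Theorem 5 is proved in Appendix B.

## VII. Conclusions

We have studied how far the full-coverage rule of [1] can be relaxed. For general stable and controllable systems, a constant fraction of the coordinates must be instrumented in the worst case. For stable systems that are normal up to a diagonal scaling and have one actuator per coordinate, sufficiently long trajectories allow an expected footprint of $O(n^*L\min\{\mu,L\})$. Thermal networks force $\Omega(n^*L)$. The two bounds match for bounded multiplicities. We have not determined whether the extra factor is necessary for large multiplicities, or how short the trajectories can be.

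## Appendix A: Proofs of the Auxiliary Lemmas

**Proof of Lemma 1.** Let $\epsilon_b=1$ if $p-b$ is even, and $\epsilon_b=0$ otherwise. Then
$$[\mathcal L_pv]_a=\sum_b\epsilon_{\max\{a,b\}}\big([v]_a-[v]_b\big).$$
Put $\theta_k=k\epsilon_k+\sum_{b>k}\epsilon_b$ and take $v=v_k$. The sum equals $\theta_k$ for $a<k$, and $-(k-1)\theta_k$ for $a=k$. For $a>k$, it equals $-\epsilon_a\sum_{b\le k}[v_k]_b=0$. Thus $\mathcal L_pv_k=\theta_kv_k$.

If $p-k$ is even, then $\theta_k=(p+k)/2\in[p/2+1,\,p]$. Otherwise, $\theta_k=(p-k+1)/2\in[1,\,(p-1)/2]$. These values are distinct and nonzero, while $\mathcal L_p\mathbf 1=0$. Orthogonality follows from symmetry. ∎

**Proof of Lemma 2.** Let $X_S$ have columns $D_{ii}^{-1}(N^\top)^te_i$, and let $R_J$ have columns $D_{jj}B_{jj}N^se_j$. Since $A=D^{-1}ND$, we have $H(S,J)=X_S^\top R_J$. The range of $X_S$ is $\mathcal K_S$. Because $N$ is real and normal, each of $N$ and $N^\top$ is a real polynomial in the other. Hence the range of $R_J$ is $\mathcal K_J$, and $\ker R_J^\top=\mathcal U_J$.

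(i) The rank of $H(S,J)$ is $\dim(R_J^\top\mathcal K_S)=\rho_J(\mathcal K_S)$.

(ii) We have $H_0(S)=X_S^\top DB$ and $\ker X_S^\top=\mathcal U_S$.

(iii) The rank of a matrix $[P\ \ Q]$ is the rank of $P$ plus the dimension of $\{c^\top Q:c^\top P=0\}$. Take $P$ to be the block diagonal part of (6). By (i), its rank is $\sum_af(S_a)$. A vector $(c_1,\dots,c_p)$ lies in its left kernel exactly when $X_{S_a^+}c_a\in V_a$ for all $a$. The last block column maps such a vector to $\big(\sum_aX_{S_a^+}c_a\big)^\top R_J$. These images form a space of dimension $\rho_J(V_1+\dots+V_p)$. ∎

**Proof of Lemma 3.** We use the classical count of records. List $[M]$ in uniformly random order, and let $Q$ consist of the first $c$ entries. An entry is a record if it is smaller than all earlier ones. Entry $k$ is a record with probability $1/k$, so the expected number of records after entry $c$ is $h_M-h_c$.

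These are exactly the records of the subsequence formed by $1,\dots,M'$. Given $Q$, that subsequence is in uniformly random order, so it has $h_{M'}$ records in expectation. ∎

**Proof of Lemma 4.** Consider the moment when $t$ iterations of line 7 have finished, including their nested calls. Let $c_t$ be the counter, and let $\beta_t$ be the $\nu$-probability of the spent coordinates. Gains only decrease, so $\beta_t$ is nondecreasing, and its last value is $\beta$. The next draw is a miss with conditional probability $\beta_t$.

Fix $\alpha\in(0,1/2)$ and put $\zeta=\alpha/(1-\alpha)<1$. As long as $c_t>0$ and $\beta_t\le\alpha$,
$$\mathbb E[\zeta^{c_{t+1}}\mid\text{past}]=\zeta^{c_t}\Big(\frac{\beta_t}\zeta+(1-\beta_t)\zeta\Big)\le\zeta^{c_t}\Big(\frac\alpha\zeta+(1-\alpha)\zeta\Big)=\zeta^{c_t}.$$
Stop at the first $t$ with $c_t=0$ or $\beta_t>\alpha$. This stopping time is bounded. If $\beta\le\alpha$, the process stops with $c_t=0$. Optional stopping therefore gives $\mathbb P(\beta\le\alpha)\le\zeta^{c_0}=\zeta$. Hence
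$$\mathbb E\beta\ge\int_0^{1/2}\Big(1-\frac\alpha{1-\alpha}\Big)d\alpha=1-\ln2 .\qquad∎$$

### Supporting Details

**Line 5 of Algorithm 1.** The space $V$ is the $N$-invariant subspace generated by one vector, the projection of $e_i$ onto $\mathcal U_S$. Its complexification therefore has a basis of at most $r$ eigenvectors with distinct eigenvalues. The number of these that vanish on $J$ is $\dim(V\cap\mathcal U_J)$, which Lemma 2(iii) provides. So the lightest of their supports is a valid choice of $Z$.

The supports can be recovered one coordinate at a time, as in the reconstruction of coverage functions [13]. Suppose that their intersections with $[k]$ are known, with multiplicities. For each such intersection $Q$, the test with $J=[k+1]\setminus Q$ counts the supports that omit $k+1$ and meet $[k]$ within $Q$. Process the sets $Q$ in order of increasing size, subtracting the counts already attributed to proper subsets. This determines the intersections with $[k+1]$. The whole procedure uses $O(r^2)$ tests.

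## Appendix B: Proof for Section VI

**Proof of Theorem 5.** Take $D=I$, and index the inputs by $\mathcal J$. For subsets of $\mathcal J$, the factorization $H(S,J)=X_S^\top R_J$ holds with $R_J=X_J$. Parts (i) and (iii) of Lemma 2 therefore remain valid.

Algorithm 2 uses part (ii) only to find a coordinate of positive gain. One exists in $\mathcal J$ whenever $f(S)<r$, because $\mathcal J$ is observable. To find it, let $b_j$ be column $(j,0)$ of $H(S,\mathcal J)$. The known matrix
$$\begin{bmatrix}H(S,S)&b_j\\b_j^\top&1\end{bmatrix}$$
is the Gram matrix of $[X_S\ \ e_j]$. Its rank exceeds $f(S)$ exactly when $e_j\notin\mathcal K_S$, that is, when $g_j(S)>0$.

Now repeat Section V-D, with $S^*$ a smallest observable subset of $\mathcal J$. Inequality (5) holds for this set. The potential has $|\mathcal J|$ terms, so the right side of (17) becomes $3|\mathcal J|$. All other steps are unchanged. ∎
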